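# When Privacy Backfires in Equilibrium Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Cummings, Ligett, Pai and Roth showed by example that stronger differential privacy for a consumer's purchase can leave an advertiser better informed and better off, and the consumer worse off. We determine exactly when this can happen in their model. For the advertiser's profit, for mutual information, and for the Blackwell order, reversals between discriminatory equilibria are governed by explicit thresholds for a single elasticity. These thresholds give sharp bounds over all value distributions with monotone hazard rate.

We also find all mixed equilibria. They show that, for every value distribution and arbitrarily small stakes, more privacy can make the unique equilibrium signal strictly more informative in Blackwell's sense. Next, we prove that information, advertiser profit and consumer surplus can each trace any smooth curve over any compact range of positive privacy parameters, up to a positive affine transformation. Finally, we characterize when some other privacy mechanism can prevent the profit reversal.

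## 1 Introduction

A regulator who limits what advertisers see about purchases also changes the reasons for making those purchases. When a purchase is visible and earns a better offer, people who care little for the good buy it anyway, and the purchase says less about them. Noise discourages this imitation, so it may improve the very data it was meant to obscure.

Cummings, Ligett, Pai and Roth [CLPR] formalized this point in a two-period game. A seller posts a price, a consumer decides whether to buy, and an advertiser chooses between two ads after seeing an $\epsilon$-differentially private report of her decision. They characterized the pure equilibria, which may fail to exist. They then gave examples in which information and payoffs move the "wrong" way with $\epsilon$.

Examples do not tell a regulator which markets are at risk, how irregular the response can be, or whether a different mechanism would help. We answer these questions in the same model.

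1. **Exact conditions.** Let $s=\tanh(\epsilon/2)$, and let $E$ be the elasticity with which the share of non-buyers falls in $s$ when the advertiser targets. Privacy can raise the advertiser's profit exactly when $E$ exceeds $1/(1+s)$. The threshold for a reversal of the Blackwell order is $1/(1-s)$. The threshold for mutual information lies between the two and is given by a logarithmic mean (Theorem 1). These yield sharp distribution-free conditions (Theorem 2).
2. **Mixed equilibria.** Where no pure equilibrium exists, there is a unique mixed one. If the advertiser's prior favors the good ad, then throughout this region more privacy gives a strictly better signal (Theorem 3). In an example, a private report leaks the full capacity of the channel, while a noiseless report leaks nothing (Section 4).
3. **Arbitrary comparative statics.** Even with a unique equilibrium, the response to $\epsilon$ can have any smooth shape. The signals at $n$ suitably chosen privacy levels can be Blackwell-ranked in any order (Theorem 4).
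4. **Other mechanisms.** Some family of mechanisms rules out profit reversals if and only if $E\le1$. An asymmetric one-bit mechanism does so whenever any mechanism does (Theorem 5).

### 1.1 Related Literature

The closest work is [CLPR]. We take from it the model, the cutoff structure, the seller's first-order condition, the pure equilibria, and the formula for consumer surplus. That paper builds on differential privacy [DMNS] and on models of purchase privacy such as [T].

Noise is known to help a receiver in other games, including cheap talk [BBK] and dynamic manipulation [EGMSW]. Whitmeyer [W] studies the receiver-optimal garbling in signaling games. His leading example uses one-sided noise, a precedent for the mechanism in Theorem 5. Ananthakrishnan et al. [ADWKJ] study a two-type pricing game in which a seller gains by committing to ignore signals. There, as in our mixed equilibria, the receiver's incentives pin down the amount of imitation.

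Most recently, Si and Zhou [SZ] show that a principal's payoff falls with precision once precision is high enough. Their model has continuous effort and additive noise, and their comparative statics rest on high-precision asymptotics. Neither model contains the other. The contribution here is a set of necessary and sufficient conditions valid at every noise level, together with the Blackwell and universality results. We know of no earlier versions of these.

## 2 Model and Preliminaries

A *market* is a tuple $(F,\delta,g,\eta)$, and play takes two periods.

1. The seller posts a price $p\ge0$, which the advertiser does not see. The consumer learns her value $v\sim F$ on $[0,1]$ and decides whether to buy.
2. She has type $t_1$ with probability $g(v)$ and type $t_2$ otherwise. The advertiser sees a report $y\in\{0,1\}$ and shows ad $A$ or $B$. Relative to $B$, ad $A$ is worth $\delta$ to the consumer. It is worth $1-\eta$ to the advertiser against $t_1$, and $-\eta$ against $t_2$.

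The advertiser's payoffs are a normalization of those in [CLPR].

**Assumption 1.** The density $f$ is positive and continuous on $(0,1)$, and the hazard rate $h=f/(1-F)$ is nondecreasing. The function $g$ is nondecreasing and not almost everywhere constant. Finally, $\delta>0$ and $0<\eta<1$.

The report equals $1$ with probability $q$ after a purchase and with probability $q-s$ otherwise, where $s>0$. Section 3 applies to every such mechanism. Elsewhere, except in Section 5.4, we use *randomized response*, as in [CLPR]:
$$q=\frac{e^\epsilon}{1+e^\epsilon}=\frac{1+s}{2}.$$
A smaller $s$ means more privacy.

We consider perfect Bayesian equilibria, possibly mixed, in which the good is sold with positive probability. This excludes only profiles where a purchase is punished so heavily that nobody buys, which requires $\delta s\ge1$. We call the equilibrium *unique* if the share $x$ of non-buyers is unique. That share determines the joint law of type, purchase and report.

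We track three quantities:

- $I$ is the mutual information between type and report, in nats.
- $V$ is the advertiser's payoff minus the best payoff available without a report.
- $C$ is expected consumer surplus over both periods.

Let $r_y=\Pr(t_1\mid y)$. We use Blackwell's theorem [B] for two states and two signal values. Under a common prior, one signal is a garbling of another if and only if its interval $[r_0,r_1]$ is contained in the other's. The signal with the larger interval is weakly better in every decision problem. If the containment is strict, that signal *strictly dominates*, and it has strictly greater mutual information.

## 3 Equilibrium Analysis

Suppose the advertiser shows $A$ with probability $a_y$ after report $y$. Buying then carries a bonus $z=\delta s(a_1-a_0)$, and the consumer buys when $v\ge p-z$.

### 3.1 Period 2

Put $\gamma(u)=g(F^{-1}(u))$ and $\mu=\int_0^1\gamma$, and define
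$$G(x)=\int_0^x(\mu-\gamma),\qquad K(x)=\int_0^x(\eta-\gamma).$$
Both functions are concave and vanish at $0$. Moreover $G(1)=0$ and $G>0$ on $(0,1)$. Let
$$k=\begin{cases}(\mu-\eta)(1-q)/s,&\eta\le\mu,\\ (\eta-\mu)\,q/s,&\eta\ge\mu.\end{cases}$$
Under randomized response these two values are $(\mu-\eta)/(e^\epsilon-1)$ and $(\eta-\mu)/(1-e^{-\epsilon})$.

**Lemma 1.** *If the lowest share $x$ of consumers do not buy, the reports have probabilities $P_1=q-sx$ and $P_0=1-q+sx$. For reports of positive probability,*
$$r_1=\mu+\frac{sG(x)}{P_1},\qquad r_0=\mu-\frac{sG(x)}{P_0}.\tag{1}$$
*A best-responding advertiser obtains $V=s\max\{K(x)-k,0\}$.*

*Proof.* We have $\Pr(t_1,y=1)=q\mu-s\int_0^x\gamma=\mu P_1+sG(x)$, which gives (1).

If $\eta\le\mu$, ad $A$ is optimal both without a report and after $y=1$. Switching to $B$ after $y=0$ gains $P_0(\eta-r_0)=s(K(x)-k)$. If $\eta\ge\mu$, ad $B$ is the default, and switching to $A$ after $y=1$ gains $P_1(r_1-\eta)=s(K(x)-k)$. ∎

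### 3.2 Period 1 and the Set of Equilibria

Let $\varphi(v)=v-1/h(v)$. The monopoly price $p_M$ is the zero of $\varphi$, and we put $x_M=F(p_M)$.

**Lemma 2.** *For $z>-1$ the seller has a unique optimal price. The resulting cutoff $c(z)$ solves $\varphi(c)=-z$, or equals $0$ if there is no solution. The function $c$ is nonincreasing and 1-Lipschitz, and is strictly decreasing while positive. The share $X(z)=F(c(z))$ is Lipschitz on $z\ge0$.*

*Proof.* Profit at cutoff $c$ is $(c+z)(1-F(c))$, with derivative $-f(c)(\varphi(c)+z)$. The function $\varphi$ is continuous, tends to $1$ at $1$, and satisfies $\varphi(v')-\varphi(v)\ge v'-v$ for $v'>v$. This gives the claims about $c$. For the last claim, note that $f\le h\le1/p_M$ on $(0,p_M]$. ∎

An equilibrium is *discriminatory* if $(a_0,a_1)=(0,1)$. Its share of non-buyers is $x_D=X(\delta s)<x_M$. With $c=c(\delta s)$, its consumer surplus satisfies
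$$C=\int_c^1(v-c)f(v)\,dv+\delta(q-s).\tag{2}$$

**Proposition 3.** *The equilibrium shares are exactly the points $x\in[x_D,x_M]$ such that*
$$K(x)>k\ \Rightarrow\ x=x_D,\qquad K(x)<k\ \Rightarrow\ x=x_M.\tag{3}$$
*Consequently:*

1. *An equilibrium always exists.*
2. *There is no pure equilibrium if and only if $K(x_D)<k<K(x_M)$. The equilibrium is then unique and solves $K(x)=k$.*
3. *If $\eta=\mu$, the unique share is $x_D$. The share is also unique if $K$ is strictly increasing on $[0,x_M]$.*

*Proof.* Let $\lambda=a_1-a_0$. If $\lambda<0$, then $0<x<1$, so $r_1>r_0$. This contradicts the advertiser's optimality. Hence $x=X(\delta s\lambda)$ with $\lambda\in[0,1]$.

By the proof of Lemma 1, optimality requires $\lambda=1$ if $K(x)>k$ and $\lambda=0$ if $K(x)<k$. If $K(x)=k$, it permits every $\lambda\in[0,1]$, with belief $\eta$ assigned after any report of probability zero. Since $X$ is continuous and monotone, this is equivalent to (3).

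A pure equilibrium therefore exists exactly when $K(x_D)\ge k$ or $K(x_M)\le k$. Otherwise the concave function $K$ takes the value $k$ exactly once on $[x_D,x_M]$. This proves the first two claims.

If $\eta=\mu$, then $K(x)=G(x)>0=k$ for $0<x\le x_M$, so $x=x_D$. Finally, two equilibrium shares $x<x'$ must satisfy $K(x)\ge k\ge K(x')$, which is impossible if $K$ is strictly increasing. ∎

## 4 Illustration via an Example

Let $F$ be uniform, $\delta=1$ and $g(v)=\mathbf 1\{v\ge1/2\}$. Fix any $\epsilon_0\ge\ln3$ and set $\eta=1/(1+e^{\epsilon_0})$. Then $x_M=1/2$, $x_D=1/(1+e^\epsilon)$, and $K(x)=\eta x$ on $[0,1/2]$. By Proposition 3, the unique equilibrium has
$$x=\frac12\quad\text{for }\epsilon\le\epsilon_0,\qquad x=\frac{e^{\epsilon_0}-1}{2(e^\epsilon-1)}\quad\text{for }\epsilon\ge\epsilon_0.$$

At $\epsilon_0$ the type is a fair bit and coincides with the purchase decision. So $I$ equals the capacity of the channel, the most that any market can leak at this level. At $\epsilon=\infty$ everybody buys, and $I=0$.

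Introducing privacy can thus raise leakage from zero to its information-theoretic maximum, which approaches one full bit as $\epsilon_0$ grows. No pure equilibrium exists for $\epsilon_0<\epsilon<\infty$. Theorem 3 below shows that on this whole half-line, every increase in $\epsilon$ strictly worsens the advertiser's signal.

## 5 Exact Conditions and Other Results

The proofs for this section are in the Appendix.

### 5.1 Reversals in Discriminatory Equilibria

Fix $(F,\delta)$ and write $x(s)=X(\delta s)$. Where $x(s)>0$, the elasticity
$$E(s)=-\frac{s\,x'(s)}{x(s)}$$
is defined almost everywhere.

Consider two levels $s<s'$ that both have discriminatory equilibria. They form a *profit reversal* if $V(s)>V(s')$, an *information reversal* if $I(s)>I(s')$, and a *surplus reversal* if $C(s)<C(s')$. They form a *Blackwell reversal* if the signal at $s$ strictly dominates the signal at $s'$.

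The posterior probabilities of no purchase after the two reports are $w_0=qx/P_0$ and $w_1=(1-q)x/P_1$. Define
$$\Lambda(s,x)=\frac{w_0-w_1}{\ln(w_0/w_1)},\qquad \theta(s,x)=\frac12+\frac{1-x}{2x}\cdot\frac{\Lambda}{1-\Lambda},$$
with $\Lambda(s,0)=0$. For $s,x\in(0,1)$ we have $w_1<\Lambda<w_0$, and hence
$$\frac1{1+s}<\theta(s,x)<\frac1{1-s}.$$

**Theorem 1.** *Fix $(F,\delta)$ and an open interval $J\subseteq(0,1)$ on which $x(s)>0$.*

1. *Some $(g,\eta)$ has a profit reversal in $J$ if and only if $E(s)>1/(1+s)$ on a subset of $J$ of positive measure. Otherwise the signal at share $x(s)$ is Blackwell nondecreasing on $J$, for every $g$.*
2. *Some $(g,\eta)$ has an information reversal in $J$ if and only if $E(s)>\theta(s,x(s))$ on a subset of $J$ of positive measure.*
3. *Some $(g,\eta)$ has a Blackwell reversal in $J$ if and only if $s\,x(s)/(1-s)$ is not strictly increasing on $J$. This holds if $E>1/(1-s)$ on a set of positive measure, and fails if $E<1/(1-s)$ almost everywhere.*

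*Whenever one of these reversals is possible, $(g,\eta)$ can be chosen so that the equilibrium is unique at every level.*

A regulator may know only the monopoly sales $d=1-x_M$ and the relative stake $\kappa=\delta/p_M$. A monotone hazard rate forces $d\ge1/e$. The next result is the best possible statement in terms of these two numbers.

**Theorem 2.** *Fix $d\in[1/e,1)$, $\kappa>0$ and $\bar s\in(0,1]$, and let $\underline x(s)=\max\{0,1-de^{\kappa s}\}$. Some market with these values of $d$ and $\kappa$ has a reversal in $(0,\bar s)$ if and only if the corresponding condition holds:*

| Reversal | Condition |
|---|---|
| Profit | $de^{\kappa\bar s}\,\big(1+\kappa\bar s(1+\bar s)\big)>1$ |
| Information | $2\kappa s>\frac{x}{1-x}+\frac{\Lambda(s,x)}{1-\Lambda(s,x)}$ at $x=\underline x(s)$, for some $s\in(0,\bar s)$ |
| Blackwell | $de^{\kappa\bar s}\,\big(1+\kappa\bar s(1-\bar s)\big)>1$ |
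| Surplus | $de^{\kappa\bar s}>1/2$ |

*For $\bar s=1$, the information condition reduces to $de^\kappa(1+2\kappa)>1$. The Blackwell condition is also necessary and sufficient for all four reversals to occur at the same pair of levels in one such market.*

**Takeaway.** Without knowing how types relate to values, one can decide whether a market is at risk. For uniform values, $E=\delta s/(1-\delta s)$. Profit and information reversals are then possible exactly when $\delta>1/3$, and Blackwell reversals in $(0,1)$ exactly when $\delta>1$. The running example of [CLPR], with $\delta=1$, lies on the second boundary.

### 5.2 Reversals in Mixed Equilibria

Let $N$ be the set of $\epsilon>0$ with no pure equilibrium, and let $g_M$ be the left limit of $g$ at $p_M$.

**Theorem 3.** *In every market the following hold.*

1. *On $N$, the equilibrium signal is strictly Blackwell decreasing in $\epsilon$ if $\eta<\mu$, and strictly Blackwell increasing if $\eta>\mu$.*
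2. *If $g_M<\eta<\mu$, the equilibrium is unique at every level, and $N$ contains a nonempty open interval with left endpoint*
$$\epsilon_0=\ln\Big(1+\frac{\mu-\eta}{K(x_M)}\Big).$$
3. *If $\mu<\eta<g_M$, then on some interval there is a branch of mixed equilibria whose signals are strictly Blackwell decreasing in $\epsilon$.*

**Takeaway.** The Blackwell order is reversed along some equilibrium branch whenever $\eta$ lies strictly between the marginal and the average consumer's probability of being type $t_1$. Once mixed equilibria are counted, no restriction on $F$ and $\delta$ excludes this. Indeed, for $g=\mathbf 1\{v\ge p_M\}$, varying $\eta$ places $\epsilon_0$ anywhere in $(0,\infty)$.

### 5.3 The Possible Comparative Statics

**Theorem 4.**

1. *Let $S\subset(0,1)$ be a compact interval, let $W:S\to\mathbb R$ be continuously differentiable, and let $Q$ be any one of $I,V,C$. There are a market and constants $a\in\mathbb R$, $b>0$ such that*
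$$Q(s)=a+bW(s)\quad\text{for all }s\in S.$$
2. *Let $0<s_1<\dots<s_n<1$ satisfy $s_{i+1}/s_i>e^{n\epsilon_n}$, where $\epsilon_n$ corresponds to $s_n$. For every ordering of these levels, some market has its $n$ signals strictly Blackwell-ranked in that order.*

*In both parts, the equilibrium is unique and discriminatory at every $s>0$.*

Any $n$ distinct positive levels satisfy the hypothesis of part 2 after multiplication by a small enough constant.

**Takeaway.** Assumption 1 does not make any of the three quantities single-peaked, and it does not bound their number of turning points. Tuning $\epsilon$ by local experiments can stall at any of arbitrarily many local optima.

### 5.4 Other Privacy Mechanisms

A general mechanism is a pair $(M_0,M_1)$ of report distributions, for non-buyers and buyers, on any measurable space. Consider families of mechanisms indexed by their total variation distance $s\in(0,\bar s)$, where $\bar s<1$. Randomized response and Laplace noise are both examples.

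Call a family *safe* for $(F,\delta)$ if, for every $(g,\eta)$, the advertiser's highest equilibrium payoff is nondecreasing in $s$.

**Theorem 5.** *Suppose $x(s)>0$ on $(0,\bar s)$. A safe family exists if and only if $E\le1$ almost everywhere on $(0,\bar s)$.*

*In that case the following family is safe: report $1$ with the fixed probability $\bar q=(1+\bar s)/2$ after a purchase, and with probability $\bar q-s$ otherwise.*

This family has privacy parameter $\ln(1+2s/(1-\bar s))$. It runs from perfect privacy to randomized response at level $\bar s$.

**Takeaway.** Randomized response is safe exactly when $E\le1/(1+s)$. Profit reversals with $1/(1+s)<E\le1$ can be removed by changing the mechanism. Those with $E>1$ cannot.

## 6 Concluding Remarks

In the model of [CLPR], reversals arise in two ways. When the advertiser targets, they require demand to respond strongly to the privacy level, and Theorems 1 and 2 say exactly how strongly. When the advertiser randomizes, indifference fixes the response of demand, and reversals occur however small the consumer's stake is.

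The thresholds rely on there being one purchase and two ads. Finding their analogues for longer purchase histories is a natural next step.

## A Appendix

We repeatedly use $g^*=\mathbf 1\{v\ge p_M\}$. For this choice, $G(x)=\mu x$ and $K(x)=\eta x$ on $[0,x_M]$, so the equilibrium is unique for every $\eta$.

### Proof of Theorem 1

Put $\ell_1=sx/q$ and $\ell_0=sx/(1-q)=e^\epsilon\ell_1$, where $x=x(s)$. By (1),
$$r_1-\mu=\frac{G(x)}x\cdot\frac{\ell_1}{1-\ell_1},\qquad \mu-r_0=\frac{G(x)}x\cdot\frac{\ell_0}{1+\ell_0}.\tag{4}$$
The factor $G(x)/x$ is positive. It is nondecreasing in $s$ by concavity, and constant when $g=g^*$. The functions $\ell_0,\ell_1$ are locally Lipschitz, and almost everywhere
$$\frac{d\ln\ell_1}{d\ln s}=\frac1{1+s}-E,\qquad \frac{d\ln\ell_0}{d\ln s}=\frac1{1-s}-E.\tag{5}$$

**Part 1.** Suppose $E\le1/(1+s)$ almost everywhere. Then $\ell_1$ and $\ell_0$ are nondecreasing, so by (4) the interval $[r_0,r_1]$ expands with $s$. The signal is Blackwell nondecreasing, and hence so is $V$.

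Otherwise $\ell_1(s)>\ell_1(s')$ for some $s<s'$. With $g=g^*$, this gives $r_1(s)>r_1(s')>\mu$. For $\eta\in(\mu,r_1(s'))$, both levels have discriminatory equilibria, and $V=P_1(r_1-\eta)$. As $\eta\uparrow r_1(s')$, the value $V(s')$ tends to zero while $V(s)$ has a positive limit.

**Part 3.** If $\ell_0$ is strictly increasing, then $r_0$ is strictly decreasing by (4), which excludes a Blackwell reversal.

Otherwise $\ell_0(s)\ge\ell_0(s')$ for some $s<s'$, and therefore $\ell_1(s)>\ell_1(s')$. With $g=g^*$ and $\eta=\mu$, equation (4) gives strict dominance. The statements about $E$ follow from (5).

**Part 2.** Let $\alpha$ and $\beta$ be the averages of $\gamma$ over $(0,x)$ and $(x,1)$. Then $\alpha<\beta$, $\alpha\le\gamma(x)$, and $r_y=\beta-(\beta-\alpha)w_y$.

Write $Z=\Pr(t_1,y=1)=q\mu-s\int_0^x\gamma$. All four joint probabilities of type and report are positive and locally Lipschitz in $s$, so $I$ is locally Lipschitz. Also, $x(s)$ is strictly decreasing on $J$, so it meets a discontinuity of $\gamma$ at only countably many $s$. The following calculation is therefore valid almost everywhere.

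The type marginal is fixed, so $I'=\sum_{t,y}\Pr(t,y)'\ln\Pr(t\mid y)$. That is,
$$I'=Z'\ln\frac{r_1}{r_0}+(P_1'-Z')\ln\frac{1-r_1}{1-r_0}=\int_{r_0}^{r_1}\frac{Z'-rP_1'}{r(1-r)}\,dr.$$
Here $Z'=\mu/2-x\alpha+Ex\gamma(x)$ and $P_1'=1/2-x+Ex$. Using $\mu=x\alpha+(1-x)\beta$, we obtain
$$Z'-rP_1'=\tfrac12(1-x)(\beta-r)+\tfrac12x(r-\alpha)-Ex\,(r-\gamma(x)).$$

Substitute $r=\beta-(\beta-\alpha)w$ and put $m(w)=1/(r(1-r))$. Since $E\ge0$ and $\gamma(x)\ge\alpha$,
$$I'\ge(\beta-\alpha)^2\int_{w_1}^{w_0}\Big[\tfrac12(1-x)w+\big(\tfrac12-E\big)x(1-w)\Big]m(w)\,dw.\tag{6}$$
Let $w^*$ be the mean of $w$ on $[w_1,w_0]$ under the density proportional to $m$. The bracket in (6) is affine in $w$, so the right side has the sign of
$$\frac12+\frac{1-x}{2x}\cdot\frac{w^*}{1-w^*}-E.\tag{7}$$

The mean of $w$ under the density proportional to $1/w$ is $\Lambda$. The ratio of the two weights,
$$w\,m(w)=\frac1{\beta-(\beta-\alpha)w}\cdot\frac{w}{1-\beta+(\beta-\alpha)w},\tag{8}$$
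is a product of positive nondecreasing functions. Reweighting by a nondecreasing function cannot lower a mean, so $w^*\ge\Lambda$. Thus if $E\le\theta$ almost everywhere, then $I$ is nondecreasing for every $g$.

Conversely, suppose $x$ is differentiable at $s_0\in J$ and $E(s_0)>\theta(s_0,x(s_0))$. Let $\gamma$ equal a constant $\alpha\in(0,1)$ below $x(s_0)$ and equal $1$ above it, and let $\eta=\mu$.

For $s\ge s_0$ we have $\int_0^{x(s)}\gamma=\alpha x(s)$. Hence (6) holds with equality for the right derivative at $s_0$, with $\beta=1$. The ratio (8) is then proportional to $1/(1-(1-\alpha)w)$, which tends uniformly to $1$ as $\alpha\uparrow1$. So $w^*\to\Lambda$, and (7) is negative for $\alpha$ close to $1$. This gives an information reversal.

Every construction above has $g=g^*$ or $\eta=\mu$, so uniqueness follows from Proposition 3. ∎

### Proof of Theorem 2

**A bound for all markets.** Let $H(s)=-\ln(1-x(s))=\int_0^{c(\delta s)}h$. Since $c$ is 1-Lipschitz and $h\le1/p_M$ below $p_M$, we have $0\le-H'\le\kappa$ almost everywhere. Hence
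$$x(s)\ge\underline x(s),\qquad \frac{Ex}{1-x}=-sH'\le\kappa s,\tag{9}$$
where the second statement applies when $x>0$. Differentiating (2) gives
$$C'=-(1-x)\frac{d}{ds}c(\delta s)-\frac\delta2\le\delta\Big(de^{\kappa s}-\frac12\Big).\tag{10}$$

**An extremal market.** As is usual for monotone hazard rates, the extremal case has constant hazard. Given $s_0>0$ with $\underline x(s_0)>0$, put $\delta=\kappa/2$ and $c_0=(1-\kappa s_0)/2$. Define $F$ by
$$h(v)=\begin{cases}2(v/c_0)^j,&v\le c_0,\\2,&c_0\le v\le1/2,\\1/(1-v),&v\ge1/2,\end{cases}\qquad j+1=\frac{1-\kappa s_0}{\ln(1/d)-\kappa s_0}.$$
Since $\kappa s_0<\ln(1/d)\le1$, we have $c_0>0$ and $j\ge0$. So $F$ satisfies Assumption 1, with $p_M=1/2$ and $1-F(p_M)=d$.

For $s<s_0$, the cutoff is $c(\delta s)=(1-\kappa s)/2$. Thus (9) and (10) hold with equality on $(0,s_0)$.

**The first three rows.** Let $T$ be one of the thresholds $1/(1+s)$, $\theta$, $1/(1-s)$. Put $B(s,x)=Tx/(1-x)$, with $B(s,0)=0$. In each case $B$ is continuous and increasing in $x$. For $T=\theta$, this follows from
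$$2B=\frac x{1-x}+\frac\Lambda{1-\Lambda},$$
because $w_0$, $w_1$ and hence their logarithmic mean increase with $x$.

Each of the first three conditions in the table is equivalent to
$$\kappa s>B(s,\underline x(s))\quad\text{for some }s\in(0,\bar s).\tag{11}$$
For information, this is the condition as stated. For $T=1/(1\pm s)$, the inequality in (11) rearranges to $de^{\kappa s}(1+\kappa s(1\pm s))>1$. The left side is strictly increasing on $(0,1)$: with the minus sign, its derivative is $d\kappa e^{\kappa s}(1-s)(2+\kappa s)$.

Suppose (11) fails. Then $\underline x>0$ on $(0,\bar s)$, and (9) gives $E\le T$ almost everywhere. In the Blackwell case, the strict monotonicity just noted gives $E<T$. Theorem 1 excludes the reversal.

Suppose (11) holds at $s_1$. We may assume $\underline x(s_1)>0$. If not, move $s_1$ just to the left of the first zero of $\underline x$, where (11) still holds by continuity. Take the extremal market with $s_0$ slightly above $s_1$. It has $E>T$ near $s_1$, so Theorem 1 supplies the reversal.

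**The surplus row.** If $de^{\kappa\bar s}\le1/2$, then (10) makes $C$ nonincreasing. Otherwise choose $s_1\in(0,\bar s)$ with $1/2<de^{\kappa s_1}<1$. An extremal market with $s_0>s_1$ and $\eta=\mu$ has $C'>0$ near $s_1$.

**The remaining claims.** Let $\bar s=1$. Since $\theta>1/(1+s)$, the information condition implies the profit condition. Conversely, the profit condition says that $2\kappa>\underline x(1)/(1-\underline x(1))$. Along $x=\underline x(s)$, we have $w_1\to0$ and hence $\Lambda\to0$ as $s\uparrow1$. So the information condition holds for $s$ near $1$.

Finally, assume the Blackwell condition. In the extremal market, $E>1/(1-s)$ on some interval. Take $g=g^*$ and $\eta=\mu$. On that interval the signal is strictly Blackwell decreasing, so $I$ is strictly decreasing. So is $V=\mu sx$, because $E>1$. Also $\kappa s<1$ there, which gives
$$de^{\kappa s}>\frac1{1+\kappa s(1-s)}>\frac12.$$
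Hence $C'>0$, and all four reversals occur together. ∎

### Proof of Theorem 3

**Part 1.** For $\epsilon\in N$, the equilibrium share satisfies $0<x<x_M$ and $K(x)=k<K(x_M)$. By concavity, $K$ is strictly increasing on $[0,x]$. Since $k$ strictly decreases with $\epsilon$, so does $x$ on $N$. Concavity and $K(0)=0$ then show that $x/k=x/K(x)$ is nonincreasing in $\epsilon$ on $N$.

If $\eta<\mu$, indifference means $r_0=\eta$. The definition of $k$ and the identity $P_0r_0+P_1r_1=\mu$ give
$$P_0=(1-q)\Big[1+(\mu-\eta)\frac xk\Big],\qquad r_1=\eta+\frac{\mu-\eta}{1-P_0}.$$
So $P_0$ and $r_1$ strictly decrease with $\epsilon$, and the interval $[r_0,r_1]$ strictly shrinks.

If $\eta>\mu$, indifference means $r_1=\eta$, and
$$P_1=q\Big[1-(\eta-\mu)\frac xk\Big],\qquad r_0=\eta-\frac{\eta-\mu}{1-P_1}.\tag{12}$$
The bracket is positive and nondecreasing. So $P_1$ strictly increases, $r_0$ strictly decreases, and the interval strictly expands.

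**Part 2.** Since $\gamma\le g_M<\eta$ below $x_M$, the function $K$ is strictly increasing on $[0,x_M]$. This gives uniqueness. At $\epsilon_0$ we have $K(x_D)<K(x_M)=k$. By continuity, $K(x_D)<k<K(x_M)$ for all slightly larger $\epsilon$.

**Part 3.** There is $\hat x<x_M$ such that $K$ is strictly decreasing on $[\hat x,1]$. In particular, $K(x_M)>K(1)=\eta-\mu$. As $\epsilon$ grows, $k$ decreases from $\infty$ to $\eta-\mu$, so $k=K(x_M)$ at some finite $\epsilon_1$.

For $\epsilon$ slightly below $\epsilon_1$, the equation $K(x)=k$ has a root in $(\max\{\hat x,x_D\},x_M)$. This root increases with $\epsilon$ and is a mixed equilibrium with $r_1=\eta$. Since $K(x)-K(1)=(\eta-\mu)(1-q)/s$,
$$P_1=(1-q)+s(1-x)=(1-q)\Big[1+(\eta-\mu)\frac{1-x}{K(x)-K(1)}\Big].$$
By concavity, the fraction is nonincreasing in $x$. So $P_1$ strictly decreases with $\epsilon$. By the second identity in (12), $r_0$ strictly increases, and the interval strictly shrinks. ∎

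### Proof of Theorem 4

We first build a value distribution from a prescribed path of prices and sales.

**Lemma 4.** *Let $\delta>0$, and let $p,D$ be positive $C^1$ functions on $[0,1]$ with $D<1$. Suppose that*
$$(pD)'=\delta D,\quad D'>0,\quad p'\ge0,\quad p(0)\le\tfrac12,\quad -\ln D(1)\le1-\frac{\delta}{p(1)}.$$
*Then some $F$ satisfying Assumption 1 has $c(\delta s)=p(s)-\delta s$ and $x(s)=1-D(s)$ on $[0,1]$.*

*Proof.* Put $v(s)=p(s)-\delta s$. Then $v'=-pD'/D<0$, and the last hypothesis gives $v(1)>0$. Define a hazard rate in three pieces.

- On $[v(1),v(0)]$, let $h(v(s))=1/p(s)$.
- For $u<v(1)$, let $h(u)=(u/v(1))^j/p(1)$. Choose $j\ge0$ so that $\int_0^{v(1)}h=-\ln D(1)$, which the last hypothesis permits.
- For $u>v(0)=p(0)$, let $h(u)=(1-p(0))/(p(0)(1-u))$.

This $h$ is positive, continuous and nondecreasing on $(0,1)$, and its integral diverges at $1$. So $F(u)=1-\exp(-\int_0^uh)$ satisfies Assumption 1.

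Since $h(v(s))v'(s)=-D'/D$, we get $1-F(v(s))=D(s)$. Finally, $\varphi(v(s))=v(s)-p(s)=-\delta s$. ∎

Call a $C^1$ function $\xi:[0,1]\to(0,1/8]$ *admissible* if $-1/4\le\xi'<0$. Every admissible $\xi$ equals $x(\cdot)$ for some $(F,\delta)$. To see this, apply Lemma 4 with
$$D=1-\xi,\qquad\delta=\tfrac18,\qquad p(s)=\frac{\delta}{D(s)}\Big(2+\int_0^sD\Big).$$
Here $2\delta\le p\le3\delta/D$, so $p'=\delta-pD'/D\ge\delta(1-48/49)>0$. Also $p(0)\le2/7$, and $-\ln D(1)\le\ln(8/7)<1/2\le1-\delta/p(1)$.

In all the constructions below, take $g=\mathbf 1\{F(v)\ge1/2\}$ and $\eta=\mu=1/2$. Each has $x(s)>0$, so by Proposition 3 the equilibrium is unique and discriminatory.

**Part 1 for $V$ and $I$.** Let $\operatorname{ent}$ denote binary entropy. For $x\le1/2$ we have $V=sx/2$ and
$$I=\operatorname{ent}(1-q+sx)-\tfrac12\operatorname{ent}(1-q)-\tfrac12\operatorname{ent}(1-q+2sx).$$
Neither expression depends otherwise on $F$. The second is analytic near $S\times\{0\}$ and equals $x^2\big(2s^2/(1-s^2)+O(x)\big)$.

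Let $R$ be $V$ or $\sqrt I$. Then $R(s,x)=x\rho(s,x)$, where $\rho$ is smooth near $S\times\{0\}$, with $\rho(s,0)>0$ and $\partial_s\rho(s,0)>0$. For small $x>0$, uniformly on $S$, it follows that $\partial_xR$ is bounded below by a positive constant and that $0<\partial_sR=O(x)$.

For small $\tau>0$, the equation $R(s,\xi_0(s))=\tau$ therefore has a smooth positive solution $\xi_0=O(\tau)$. Its derivative $-\partial_sR/\partial_xR$ is negative and $O(\tau)$. Fix $\tau$ so that $\xi_0<1/16$ and $\xi_0'>-1/16$ on $S$.

Along $\xi_0$, the quantity $Q$ equals a constant $a$, and $\partial_xQ>0$. By the implicit function theorem and compactness, for small $b>0$ the equation
$$Q(s,\xi(s))=a+bW(s)$$
has a $C^1$ solution, which tends to $\xi_0$ in $C^1(S)$ as $b\to0$. For small $b$, we thus have $0<\xi<1/16$ and $-1/16<\xi'<0$.

Extend $\xi$ linearly to the left of $S$ and exponentially to the right, matching values and derivatives. The extension is admissible, so it is realized by a market.

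**Part 1 for $C$.** Extend $W$ to a $C^1$ function on $[0,1]$. Put $\delta=1/10$, and choose $b>0$ so small that $\psi=1/2+bW'/\delta$ takes values in $[1/4,3/4]$. Solve
$$D'=\frac{\delta\psi}p,\qquad p'=\delta\Big(1-\frac\psi D\Big),\qquad D(0)=\tfrac34,\quad p(0)=\tfrac12.$$
While $p>0$, the function $D$ increases, so $D\ge\psi$ and $0\le p'\le\delta$. Hence $p\ge1/2$ and $D'\le0.15$. The solution exists on all of $[0,1]$, with $D\in[0.75,0.9]$ and $p\in[0.5,0.6]$.

We have $(pD)'=\delta D$ and $-\ln D(1)\le\ln(4/3)<0.8\le1-\delta/p(1)$. So Lemma 4 applies. The equality in (10) now gives $C'=pD'-\delta/2=bW'$.

**Part 2.** Let $\sigma(i)\in\{1,\dots,n\}$ be the desired rank of $s_i$. Choose $L>e^{\epsilon_n}$ with $L^n<\min_i s_{i+1}/s_i$.

The numbers $L^{\sigma(i)}/s_i$ strictly decrease in $i$. Interpolate them by a positive $C^1$ function on $[0,1]$ with negative derivative, and multiply it by a small $\tau>0$ to make it admissible. The resulting market has $V(s_i)=\tau L^{\sigma(i)}/2$.

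By (1), $r_1-\mu=V/P_1$ and $\mu-r_0=V/P_0$. Any two report probabilities at these levels differ by a factor of at most $e^{\epsilon_n}<L$. So a higher rank strictly increases both $r_1-\mu$ and $\mu-r_0$. ∎

### Proof of Theorem 5

**Necessity.** Take any mechanism with total variation distance $s$, and let $\eta=\mu$ and $g=g^*$. If the advertiser shows $A$ with probability $a(y)$, the bonus from buying is
$$z=\delta\int a\,d(M_1-M_0)\le\delta s.$$
So every equilibrium has $0<x(s)\le x<1$, and in particular $G(x)>0$.

Given $x$, the advertiser's payoff is $G(x)\int a\,d(M_1-M_0)$. A best response therefore makes this integral equal to its maximum, $s$. Hence the unique equilibrium share is $x(s)$, and
$$V=sG(x(s))=\mu s\,x(s).$$
A safe family thus requires $s\,x(s)$ to be nondecreasing, which means $E\le1$ almost everywhere.

**Sufficiency.** Apply Section 3 with $q=\bar q$. By Lemma 1 and Proposition 3, an equilibrium with $V>0$ has share $x(s)$. Conversely, if the signal at share $x(s)$ has positive value, that share is an equilibrium. So the highest equilibrium value of $V$ is the value of the signal at share $x=x(s)$. By (1), that signal has
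$$r_1-\mu=\frac{G(x)}x\cdot\frac{sx}{\bar q-sx},\qquad \mu-r_0=\frac{G(x)}x\cdot\frac{sx}{1-\bar q+sx}.$$
If $E\le1$ almost everywhere, both $sx$ and $G(x)/x$ are nondecreasing in $s$. The signal is then Blackwell nondecreasing, so its value is nondecreasing for every $(g,\eta)$. ∎
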